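# A Sharp Threshold Separating the EM and SEM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blömer, Bujna and Kuntze proved that one round of the stochastic EM (SEM) algorithm for Gaussian mixtures is close to one round of the EM algorithm. We show that this does not extend to a constant number of rounds, even for a correctly specified model with far more points $N$ than dimensions $D$. On a mixture of two well-conditioned Gaussians, randomly started EM recovers all labels in constantly many rounds from $D^{1+\gamma}$ points, for any fixed $\gamma\in(0,1)$. SEM has a sharp threshold at an explicit multiple of $D^2/\ln D$. Above it, SEM succeeds in four rounds. Below it, SEM stays at a random partition for $\exp(\Omega(D^2/N))$ rounds. With several draws per point, the outcome depends on parity: every fixed even number succeeds with $D^{1+\gamma}$ points, while every fixed odd number needs order $D^2/\ln D$.

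## 1 Introduction

The EM algorithm [6] fits a Gaussian mixture by dividing each point among the components according to its posterior probabilities, called responsibilities, and then refitting the components. The SEM algorithm [5] instead draws one component per point from these probabilities. This makes refitting cheaper, and the noise is expected to carry the algorithm away from poor stationary points. Monte Carlo EM [16] lies between the two and averages $M$ draws per point.

In this paper we ask how large the input must be before sampling can replace the responsibilities over a whole run.

**Related Work.** Blömer, Bujna and Kuntze [3] compare one update of EM and SEM. If the weights are bounded below, each updated parameter differs by $N^{-1/2}$ times factors that depend on the spread of the data and logarithmically on the failure probability. Their experiments, with $D\le27$, show the algorithms staying close for many rounds. The asymptotic theory of SEM [8, 12] treats a fixed model as $N\to\infty$. For two Gaussians with known covariance, Wu and Zhou [17] prove that EM succeeds from a small random start with nearly linear sample size. One of our starts is of this kind.

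The obstacle we study is that a point pulls its own component towards itself. Andrews [1] illustrates overfitting of EM by simulation. Silva-Sánchez and Lederman [13] and Lederman et al. [9] prove that this self-influence makes all roughly balanced partitions fixed points of Lloyd's algorithm, for very noisy spherical mixtures with $D\gtrsim N^3$. Balanov et al. [2] propose a correction for EM and show that, for known spherical covariances, the relevant scale is the dimension relative to the component size. Splitting a score into a stabilizing term and Gaussian crosstalk is a classical method for Hopfield networks [10], where self-couplings are known to stabilize states [7].

**Our Contribution.** With full covariances, self-influence traps SEM in dimension as low as order $\sqrt{N\ln N}$. There the update of SEM is still close to that of EM, even in spectral norm. First, we give an example on which EM succeeds while SEM, from the same start, does no better than guessing. Second, we find the threshold for SEM on this example, including the constant. Third, we find the threshold for every fixed odd number of draws and show that it disappears for even numbers. To our knowledge, no polynomial gap between the sample sizes needed by EM and SEM was known. Section 3 shows that the trap also occurs on a general class of data sets.

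## 2 Stochastic EM for Gaussian Mixtures in High Dimension

### 2.1 The Algorithms

We fit two components, named $+$ and $-$, with free weights, means and covariances to $X=(x_1,\dots,x_N)$. A vector $s\in[-1,1]^N$ gives $x_n$ the share $(1\pm s_n)/2$ in component $\pm$. Put $u_n=(1,x_n)\in\mathbb R^{D+1}$ and

$$r_\pm=\sum_n\frac{1\pm s_n}{2},\qquad B_\pm=\frac1{r_\pm}\sum_n\frac{1\pm s_n}{2}\,u_nu_n^T=\begin{pmatrix}1&\mu_\pm^T\\ \mu_\pm&\Sigma_\pm+\mu_\pm\mu_\pm^T\end{pmatrix}.$$

The usual maximization step returns the model $\theta(s)$ with weights $r_\pm/N$, means $\mu_\pm$ and covariances $\Sigma_\pm$. Up to an additive constant, the log-density of component $\pm$ at $x_n$ is $f_n(B_\pm)$, where

$$f_n(B)=-\tfrac12\left(\ln\det B+u_n^TB^{-1}u_n\right).$$

The posterior log-odds and the new responsibilities are therefore given by

$$L_n(s)=\ln\frac{r_+}{r_-}+f_n(B_+)-f_n(B_-),\qquad T_n(s)=\tanh\frac{L_n(s)}2 .$$

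Both maps are odd in $s$.

All algorithms start from the same random responsibilities $\xi$. Its entries are uniform on $[-h,h]$, independent of each other and of the data, where $h=h(D)\in(0,1]$. For $h=1$ the responsibilities are uniform on $[0,1]$. For small $h$ we slightly perturb the stationary point at which both components equal the single best Gaussian (cf. [11]). The model after round $t$ is $\theta(s^t)$.

- **EM** sets $s^1=\xi$ and $s^{t+1}=T(s^t)$.
- **SEM$_M$** obtains $s^1$ from $\xi$, and $s^{t+1}$ from $T(s^t)$, by replacing each entry $p$ with the average of $M$ independent signs of mean $p$.

SEM is SEM$_1$. Its first partition is uniformly random for every $h$.

### 2.2 The Example

Fix $\rho,\gamma\in(0,1)$. Throughout Section 2, $D$ is even and tends to infinity, and

$$D^{1+\gamma}\le N\le D^2 .$$

Let $\Gamma=\operatorname{diag}(I_{D/2},-I_{D/2})$. The labels $y_n$ are independent uniform signs, and the points are drawn independently as

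$$x_n\sim\mathcal N(0,\;I+\rho y_n\Gamma).$$

An algorithm *recovers the mixture by round $t$* if, up to exchanging the components, $\max_n|s_n-y_n|\le\exp(-cD)$ holds in round $t$ and in the next $\exp(cD)$ rounds, for a constant $c>0$. For SEM$_M$ this means $s=y$.

### 2.3 Separation of the Algorithms

All conclusions in this subsection hold with probability $1-o(1)$ over the data, the start and the draws. We begin with EM.

**Theorem 1 (Recovery by EM).**

(a) If $h=1$ and $N\ge D^{4/3+\gamma}$, then EM recovers the mixture by round 4.

(b) If $h=D^{-\alpha}$ for a sufficiently large constant $\alpha$, depending on $\gamma$, then EM recovers the mixture in a constant number of rounds.

For SEM the critical sample size is

$$N^*=\frac{D^2}{4(1+\rho^4)\ln D}.$$

**Theorem 2 (Threshold for SEM).** Fix $\varepsilon\in(0,1)$ and let $h$ be arbitrary.

(a) If $N\ge(1+\varepsilon)N^*$, then SEM recovers the mixture by round 4.

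(b) If $N\le(1-\varepsilon)N^*$, then all but $o(D)$ points keep their random first label in all rounds up to

$$t^*=\exp\left(\Big(1-\sqrt{N/N^*}-\frac\varepsilon4\Big)\frac{D^2}{N}\right).$$

If moreover $N\le D^2/\ln^2D$, then no label changes up to round $t^*$.

In (b) we have $t^*\ge\exp(\varepsilon D^2/(4N))$. This is at least a power of $D$, and it is superpolynomial once $N=o(N^*)$. The third theorem shows that further draws help in a non-monotone way.

**Theorem 3 (Parity of the number of draws).** Fix $M$ and let $h$ be arbitrary.

(a) If $M$ is even, then SEM$_M$ recovers the mixture by round 4.

(b) If $M$ is odd, then Theorem 2 holds for SEM$_M$ with the thresholds $(1\pm\varepsilon)N_M^*$, where
$$N_M^*=\frac{N^*}{M+M(M-1)h^2/3}.$$
The time $t^*$ is unchanged. A point keeps its label if all its draws in rounds $2,\dots,t^*$ equal the majority of its draws in round 1.

For instance, at $N=D^{3/2}$ two draws solve the problem in four rounds, while three draws make no progress for $\exp((1-o(1))\sqrt D)$ rounds.

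We now express the separation in terms of parameters, as in [3].

**Corollary 4.**

(a) Let $N\le(1-\varepsilon)N^*$. Start EM and SEM from the same model $\theta(\xi)$, with $h$ as in Theorem 1(b). After one round, their weights, means (in Euclidean norm) and covariances (in spectral norm) differ by $D^{-\Omega(1)}$. From some constant round until round $t^*$, every diagonal covariance entry differs by $\rho+o(1)$, and the log-likelihood of EM exceeds that of SEM by
$$\Big(\frac14+o(1)\Big)ND\ln\frac1{1-\rho^2}.$$

(b) Let $h=1$ and $D^{4/3+\gamma}\le N\le D^2/\ln^2D$, and start as in Section 2.1. After round 2, some covariance entry of EM and SEM differs by $\Omega(\sqrt N/(D\ln D))$.

In (b), the bounds of [3] give a difference of at most $N^{-1/2+o(1)}$ per entry after round 1. At $N=D^2/\ln^2D$, the difference one round later is $\Omega(1/\ln^2D)$.

### 2.4 Remarks

*Mechanism.* After a random assignment, a point contributes about $(D^2/N)s_n$ to its own log-odds. All other points together contribute a term of order $D/\sqrt N$. Hence only a fraction of about $D^{-N^*/N}$ of the labels can change. These changes favour the true partition, and a fraction slightly above $1/D$ is enough to overturn the rest. With an even number of draws, a constant fraction of the points is tied. Tied points have $s_n=0$ and are free to move.

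*Limitations.* The results are asymptotic, and we report no experiments. They do not conflict with the experiments of [3], where $N\gg D^2$. The lower bounds concern uninformative starts. We do not treat $N>D^2$, and we do not claim that $t^*$ is the exact escape time or that the exponent $4/3$ is optimal.

### 2.5 Proof of the Separation Bounds

Put

$$\beta=\frac{D^2}N\ge1,\qquad \omega=\sqrt{\frac DN},\qquad \Lambda=\beta\ln^2D,\qquad \sigma^2=2(1+\rho^4).$$

Then $D^{-1/2}\le\omega\le D^{-\gamma/2}$ and $\Lambda/D\le D^{-\gamma}\ln^2D$. Positive constants $c,C$ may depend on the fixed parameters.

For $s\in\mathbb R^N$, we write $\bar s$ for the average entry and $\|s\|^2=\frac1N\sum s_n^2$. Euclidean length is $|\cdot|$. For matrices, $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product. We extend $\Gamma$ by a zero first row and column and set

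$$S_\eta=I+\rho\eta\Gamma,\qquad \Phi_n=u_nu_n^T-S_{y_n}.$$

Thus $\mathrm E[\Phi_n\mid y]=0$.

An event is *overwhelming* if it fails with probability $O(D^{-k})$ for every $k$. As in random matrix theory, $A\prec B$ or $A=O_\prec(B)$ means that $|A|\le D^\kappa B$ is overwhelming for every fixed $\kappa>0$, uniformly in all indices.

The derivative of $f_n$ at $B$ in direction $H$ is $\frac12\langle u_nu_n^T-B,\,B^{-1}HB^{-1}\rangle$. Increasing the share of $x_m$ in component $\pm$ moves $B_\pm$ in direction $(u_mu_m^T-B_\pm)/r_\pm$. Hence

$$\frac{\partial L_n}{\partial s_m}=\sum_\pm\frac{(u_n^TB_\pm^{-1}u_m)^2-u_n^TB_\pm^{-1}u_n-u_m^TB_\pm^{-1}u_m+D+3}{4r_\pm}.\tag{1}$$

We first collect properties of the data. The standard concentration inequalities used below can be found in [15].

**Lemma 1.** We have $\bar y\prec N^{-1/2}$. Each of $|u_n|^2-D$, $\ u_n^T\Gamma u_n-\rho Dy_n$ and $u_n^Tu_m$ (for $n\ne m$) is $O_\prec(\sqrt D)$. Moreover, the following events are overwhelming.

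(a) $\|\sum_{n\in W}u_nu_n^T\|\le C(D+|W|\ln(eN/|W|))$ for all nonempty index sets $W$.

(b) $cI\preceq B_\pm(s)\preceq CI$ for all $s\in[-1,1]^N$ with $|\bar s|\le2/3$.

(c) $\frac1N\sum_n\langle\Phi_n,H\rangle^2\le\Lambda\|H\|_F^2$ for all $H$. Dually, $\|\frac1N\sum_np_n\Phi_n\|_F\le\sqrt\Lambda\,\|p\|$ for all $p\in\mathbb R^N$.

(d) $\|\frac1N\sum_np_n\Phi_n\|\le C\omega$, for any one vector $p\in[0,1]^N$ that is independent of $X$ given $y$.

*Proof.* The first claims follow from Hoeffding's inequality and Gaussian concentration of linear and quadratic forms.

(a) A standard Gaussian $D\times k$ matrix has norm above $\sqrt D+\sqrt k+z$ with probability at most $\exp(-z^2/2)$. Take $z^2=2D+2k\ln(eN/k)$ and sum over all index sets. The covariances and the constant coordinate only affect $C$.

(b) The upper bound follows from (a) and $r_\pm\ge N/6$. There is a constant $\kappa>0$ with $\Pr(|b^Tu_n|\le\kappa)\le1/24$ for all unit vectors $b$. Slabs have VC dimension $O(D)=o(N)$. By the VC inequality, it is overwhelming that each of these slabs contains at most $N/12$ points. Then $b^TB_\pm b\ge\kappa^2/12$.

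(c) We use the matrix Chernoff bound [14]. For independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose expected sum has norm at most $m$, the sum has norm at least $z\ge em$ with probability at most $d(em/z)^{z/R}$. Here $\mathrm E\langle\Phi_n,H\rangle^2\le C\|H\|_F^2$, and $\|\Phi_n\|_F\le3D$ is overwhelming. Apply the bound to the operators $H\mapsto\langle\Phi_n,H\rangle\Phi_n\mathbf 1\{\|\Phi_n\|_F\le3D\}$ with $d=(D+1)^2$, $R=9D^2$, $m=CN$ and $z=D^2\ln^2D$.

(d) Apply Bernstein's inequality to $\sum_np_nb^T\Phi_nb$ for all $b$ in a $1/4$-net of the unit sphere. ∎

We use two consequences of (d). If $s$ has i.i.d. symmetric entries in $[-1,1]$ and is independent of $(X,y)$, then

$$\|B_\pm(s)-I\|\prec\omega,\qquad r_\pm/N-\tfrac12\prec\omega.\tag{2}$$

Also, $\|B_\pm(y)-S_{\pm1}\|\prec\omega$.

#### Growth of a correlation with the labels

Let $B_0=\frac1N\sum u_nu_n^T$ and define

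$$q_n=\frac{\langle\Gamma,u_nu_n^T-B_0\rangle}{\rho D}=y_n+O_\prec(D^{-1/2}),\qquad a(s)=\frac1N\sum_nq_ns_n .$$

The next two lemmas hold on one overwhelming event, simultaneously for all $s\in[-1,1]^N$. So they apply to vectors that depend on the data.

**Lemma 2.** If $|\bar s|\le2/3$, there are $b_+,b_-\in[c,C]$, depending on $s$, with

$$\big\|L(s)-Da(s)\,(y_nb_{y_n})_n\big\|\le C\mathcal E,\qquad\text{where }\ \mathcal E=\sqrt{\Lambda D}\,|a(s)|+\Lambda\|s\| .$$

*Proof.* We have

$$\Delta:=B_+-B_-=\frac2{1-\bar s^2}\cdot\frac1N\sum_n(s_n-\bar s)u_nu_n^T .$$

Thus $\Delta=\rho\delta\Gamma+\Delta'$ with $\delta=2a(s)/(1-\bar s^2)$ and $\langle\Gamma,\Delta'\rangle=0$. Substitute $u_nu_n^T=S_{y_n}+\Phi_n$. The terms $S_{y_n}$ sum to a multiple of $\Gamma$, so Lemma 1(c) gives $\|\Delta'\|_F\le C\sqrt\Lambda\|s\|$. In particular, $\sqrt\Lambda\|\Delta\|_F\le C\mathcal E$.

Let $\eta_\pm\in[-1,1]$ be the average of the $y_n$, weighted by their shares in component $\pm$. For $\tau\in[0,1]$ put $B=B_-+\tau\Delta$ and $\eta=\eta_-+\tau(\eta_+-\eta_-)$. Lemma 1(c) gives $\|B-S_\eta\|_F\le C\sqrt\Lambda$. Taking products with $\Gamma$ yields $\eta_+-\eta_-=\delta+O(\sqrt{\Lambda/D})$. Since $\bar y$ lies between $\eta_-$ and $\eta_+$, it follows that $|\eta|\le|\delta|+C\sqrt{\Lambda/D}$.

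Now

$$L_n(s)=\ln\frac{r_+}{r_-}+\frac12\int_0^1\Big(\langle\Phi_n,B^{-1}\Delta B^{-1}\rangle+\langle B^{-1}(S_{y_n}-B)B^{-1},\Delta\rangle\Big)d\tau .$$

The logarithm is $O(\|s\|)$. By Lemma 1(b,c), the first product, as a vector indexed by $n$, has norm at most $C\sqrt\Lambda\|\Delta\|_F$. Replacing $B$ by $S_\eta$ in the second product also costs at most $C\sqrt\Lambda\|\Delta\|_F$, and leaves

$$\rho(y_n-\eta)\,\langle\Gamma S_\eta^{-2},\ \rho\delta\Gamma+\Delta'\rangle .$$

Since $\langle\Gamma,\Delta'\rangle=0$,

$$|\langle\Gamma S_\eta^{-2},\Delta'\rangle|\le\|\Gamma S_\eta^{-2}-\Gamma\|_F\|\Delta'\|_F\le C|\eta|\sqrt{D\Lambda}\,\|s\|\le C\mathcal E .$$

What remains of $L_n(s)$ is

$$y_n\delta\,\frac{\rho^2}2\int_0^1(1-y_n\eta)\operatorname{tr}(\Gamma^2S_\eta^{-2})\,d\tau .$$

The trace lies in $[cD,CD]$. The factor $1-y_n\eta$ is nonnegative. Its integral $1-y_n(\eta_++\eta_-)/2$ lies in $[(1-|\bar y|)/2,\,2]$, again because $\bar y$ lies between $\eta_-$ and $\eta_+$. ∎

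Call $s\ne0$ *aligned* if $|\bar s|\le2/3$ and $a(s)\ge\|s\|\,\Lambda\ln D/D$.

**Lemma 3.**

(a) If $s$ is aligned, then so is $T(s)$, and $a(T(s))\ge c\min(1,Da(s))$.

(b) If $s$ is aligned and $Da(s)\ge\ln D$, then $\|T(s)-y\|=o(1)$.

(c) There is a constant $c_0>0$ such that $\|s-y\|\le c_0$ implies $y_nL_n(s)\ge cD$ for all $n$.

*Proof.* For $z>0$ and all real $z'$,

$$|\tanh(z+z')-\tanh z|\le C\,\frac{|z'|}{z}\tanh z .$$

For $z\le1$ this is Lipschitz continuity. For $z>1$ it follows from boundedness if $|z'|\ge z/2$, and from the decay of the derivative otherwise.

For aligned $s$ we have $\mathcal E=o(Da(s))$. Put $\tilde s_n=y_n\tanh(Da(s)b_{y_n}/2)$ and $m=\max_n|\tilde s_n|\ge c\min(1,Da(s))$. Lemma 2 and the inequality above give $\|T(s)-\tilde s\|=o(m)$. Each class contains $(\frac12+o(1))N$ points, so

$$a(T(s))\ge(\tfrac12-o(1))m,\qquad \|T(s)\|\le(1+o(1))m,\qquad |\overline{T(s)}|\le\tfrac12+o(1).$$

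This proves (a) and (b).

For (c), at most $c_0N$ indices have $|s_n-y_n|>\sqrt{c_0}$. Applying Lemma 1(a) to these indices and to the rest gives $\|B_\pm(s)-S_{\pm1}\|\le C\sqrt{c_0}+o(1)$. A small perturbation of spectral norm $\kappa$ changes $f_n$ by $O(\kappa D)$. Finally,

$$f_n(S_1)-f_n(S_{-1})=\frac{\rho\,u_n^T\Gamma u_n}{1-\rho^2}=(1+o(1))\frac{\rho^2Dy_n}{1-\rho^2}.$$

So a small enough $c_0$ works. ∎

By (c), once $\|s^t-y\|\le c_0$, each of our algorithms recovers the mixture by round $t+1$ with probability $1-o(1)$. For SEM$_M$ this is a union bound over the draws.

*Proof of Theorem 1(b).* Let $J$ be the Jacobian of $T$ at $0$. It is symmetric by (1). Applying Lemma 2 to $zs$ with $z\to0$ gives $\|Jy\|\ge cD$, and $\|Js\|\le C\Lambda\|s\|$ whenever $a(s)=0$. So one eigenvalue $\lambda_1$ has modulus at least $cD$, and all others have modulus at most $C\Lambda$.

Let $w$ be an eigenvector for $\lambda_1$ with $\|w\|=1$. If $a(s)=0$, then $|\frac1N\sum w_ns_n|\le\|Js\|/|\lambda_1|=o(\|s\|)$. Hence $w$ is asymptotically parallel to $q$, and $|a(w)|=1+o(1)$.

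The coefficient $\frac1N\sum w_n\xi_n$ has a log-concave density and variance $h^2/(3N)$. Its modulus therefore exceeds $h/N$ with probability $1-o(1)$. Put $k=\lceil3/\gamma\rceil$. Since $N(C\Lambda/D)^k=o(1)$, there is a number $z$ with $|z|\ge h$ and $\|J^k\xi-zw\|=o(|z|)$.

For $\|s\|_\infty\le1/2$ we have $\|B_\pm(s)-B_0\|\le C\|s\|_\infty$. Then (1) yields

$$\|T(s)\|_\infty\le CD^2\|s\|_\infty,\qquad\|T(s)-Js\|_\infty\le CD^4\|s\|_\infty^2 .\tag{3}$$

For $\alpha\ge4k+1$, iterating (3) gives $\|s^{k+1}-J^k\xi\|_\infty=O(D^{4k}h^2)=o(h)$ and $\|s^{k+1}\|_\infty=o(1)$. So one of $\pm s^{k+1}$ is aligned and has $a\ge h/2$. By Lemma 3(a), $a$ reaches a positive constant after $O(\alpha)$ further rounds. Lemma 3(b,c) finishes the proof. ∎

#### The log-odds after a random assignment

In Lemmas 4 and 5, $s$ is independent of $(X,y)$ and has i.i.d. symmetric entries in $[-1,1]$ of variance $v\ge c$. Put

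$$\vartheta=\vartheta(s)=\frac{\rho^2D}{N}\sum_my_ms_m .$$

**Lemma 4.** For any $n\ne n'$ there are standard normal variables $G_n,G_{n'}$, independent of each other and of $(y,s)$, such that for $j\in\{n,n'\}$

$$L_j(s)=\beta s_j+\vartheta y_j+\sigma\sqrt{\beta v}\,G_j+O_\prec\big(\omega(\beta|s_j|+\sqrt\beta)\big).$$

*Proof.* *Step 1: linearization.* Changing or deleting two entries of $s$ changes $B_\pm$ by $O(D/N)$, so (2) holds uniformly under such changes. By (1), $\partial L_n/\partial s_n=\beta(1+O_\prec(\omega))$. Writing $s^\circ$ for $s$ with its $n$-th entry set to zero, we get

$$L_n(s)=L_n(s^\circ)+\beta s_n(1+O_\prec(\omega)).$$

Let $m\ne n$, let $B$ be one of $B_\pm(s^\circ)$, and let $B'$ be the same matrix formed without $x_m$. The Sherman–Morrison formula gives

$$u_n^TB^{-1}u_m=(1+O(D/N))\,u_n^TB'^{-1}u_m .$$

The vector $(B'^{-1}-I)u_n$ has length $O_\prec(\omega\sqrt D)$ and is independent of $x_m$ given $y$. Hence $u_n^TB^{-1}u_m=x_n^Tx_m+O_\prec(\omega\sqrt D)$. By (1), uniformly in $s_m\in[-1,1]$,

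$$\frac{\partial L_n}{\partial s_m}(s^\circ)=K_{nm}+O_\prec\Big(\frac{\omega D}N\Big),\qquad K_{nm}=\frac{(x_n^Tx_m)^2-D}N .$$

Let $R$ be $L_n(s^\circ)-\sum_{m\ne n}K_{nm}s_m$, clipped to $[-D,D]$ and set to zero where undefined. It is odd in $s$, so it has mean zero given $(X,y)$. Resampling one $s_m$ changes $R$ by $O_\prec(\omega D/N)$, and never by more than $2D$. So each increment of its Doob martingale has $L^p$ norm at most $D^{o(1)}\omega D/N$, for every fixed $p\ge2$. Burkholder's inequality bounds the $L^p$ norm of $R$ by $C_p\sqrt N$ times this. Thus $R\prec\omega\sqrt\beta$, and it is overwhelming that the clipping has no effect. The same applies to $n'$, so

$$L_j(s)=\beta s_j+\sum_{m\ne j}K_{jm}s_m+O_\prec\big(\omega(\beta|s_j|+\sqrt\beta)\big).\tag{4}$$

*Step 2: decoupling.* Put $\nu_{jm}=1+\rho^2y_jy_m$ and condition on $y,s,x_n,x_{n'}$. For $m\notin\{n,n'\}$, the pairs $(x_j^Tx_m/\sqrt{D\nu_{jm}})_{j=n,n'}$ are independent centred Gaussian vectors. Their covariance matrices are $I_2+O_\prec(D^{-1/2})$, because

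$$x_j^T(I+\rho y_m\Gamma)x_j=D\nu_{jm}+O_\prec(\sqrt D),\qquad x_n^T(I+\rho y_m\Gamma)x_{n'}\prec\sqrt D .$$

Multiply each pair by the inverse square root of its covariance matrix. This gives i.i.d. standard normal variables $g_{jm}$, independent of $(y,s)$, with

$$K_{jm}=\frac DN\big(\rho^2y_jy_m+\nu_{jm}(g_{jm}^2-1)\big)+O_\prec(\sqrt D/N).$$

These errors do not depend on $s$, so by Hoeffding's inequality they contribute $O_\prec(\omega)$ to (4). The terms $m\in\{n,n'\}$ contribute $O_\prec(D/N)$, both to (4) and to $\vartheta$. Up to $O_\prec(\omega)$, the sum in (4) is therefore $\vartheta y_j+Y_j$, where

$$Y_j=\frac DN\sum_{m\ne n,n'}s_m\nu_{jm}(g_{jm}^2-1).$$

*Step 3: normal approximation.* Given $(y,s)$, the variables $Y_n$ and $Y_{n'}$ are independent. Their variances are $\sigma^2\beta v(1+O_\prec(N^{-1/2}))$, since $\mathrm E\nu_{jm}^2=1+\rho^4$.

Bobkov [4] proves that a sum of independent centred variables $U_m$ with total variance one has Wasserstein distance of order $p\ge1$ at most $c_p(\sum\mathrm E|U_m|^{p+2})^{1/p}$ from $\mathcal N(0,1)$. For the normalized $Y_j$ this is $O(N^{-1/2})$, on an overwhelming set of $(y,s)$. The quantile coupling attains these distances for all $p$ at once. Apply it separately to $Y_n$ and $Y_{n'}$, given $(y,s)$. Markov's inequality then gives $Y_j=\sigma\sqrt{\beta v}\,G_j+O_\prec(\sqrt{\beta/N})$. ∎

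Let $\lambda$ be standard logistic, so that $\operatorname{sgn}(z+\lambda)$ has mean $\tanh(z/2)$. With an independent standard normal $G$, define

$$Z=\sigma\sqrt{\beta v}\,G+\lambda,\qquad\Psi(b)=\Pr(Z>b),\qquad\pi(z)=\mathrm E\,\Psi(\beta|s_1|+z).$$

The number $\pi(0)$ approximates the probability that a new draw disagrees with the sign of $s_n$. The next lemma shows that these disagreements correlate with $y$ or with $-y$.

**Lemma 5.** Suppose $\pi(0)\ge D^\kappa\beta/D$ for a constant $\kappa>0$. Then with probability $1-o(1)$,

$$\overline{T(s)}=o(1)\qquad\text{and}\qquad|a(T(s))|\ge\pi(0)/\ln D .$$

*Proof.* Since $N\le D^2$, the hypothesis gives $\pi(0)\ge D^\kappa N^{-1/2}$. Fix a large constant $A$. By the central limit theorem, $1/A\le|\vartheta|/\sqrt\beta\le A$ holds with probability $1-O(1/A)-o(1)$. We work on this event.

Let $\ell_n=\operatorname{sgn}s_n$, with an independent fair sign if $s_n=0$. Write

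$$T_n(s)=\ell_n(1-2\varphi_n),\qquad\varphi_n=\frac1{1+\exp(\ell_nL_n(s))},\qquad\psi_n=\Psi(\beta|s_n|+\ell_ny_n\vartheta).$$

We claim that, conditionally on $(y,s,\ell)$ in an overwhelming set and uniformly in $n\ne n'$,

$$\mathrm E\varphi_n=(1+o(1))\psi_n+O(D^{-10}),\qquad\mathrm E\varphi_n\varphi_{n'}=(1+o(1))\psi_n\psi_{n'}+O(D^{-10}).\tag{5}$$

By Lemma 4 and monotonicity, these expectations are bounded above and below, up to $O(D^{-10})$, by $\psi_n$ and $\psi_n\psi_{n'}$ with the arguments of $\Psi$ shifted by $\mp D^{-c}(\beta|s_j|+\sqrt\beta)$. There are two cases.

- If $\beta|s_j|>\sqrt\beta\ln^2D$, the shifted and unshifted values of $\Psi$ are at most $\exp(-c\ln^2D)$.
- Otherwise the shift is $D^{-\Omega(1)}$ standard deviations of the Gaussian part of $Z$. Such a shift changes any Gaussian tail probability by a factor $1+o(1)$, up to an additive $O(D^{-10})$. Averaging over $\lambda$ gives the same for $\Psi$.

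This proves (5).

For signs $i,j$, let $F_{ij}=\frac1N\sum\varphi_n$, summed over the $n$ with $\ell_n=i$ and $y_n=j$. Let $P_{ij}$ be the same expression with $\psi_n$. By (5), the conditional variance of $F_{ij}$ is $o(P_{ij}^2)+O(1/N)$. So $F_{ij}=(1+o(1))P_{ij}+O(N^{-1/2})$ in probability.

The variables $\ell_n$, $y_n$ and $|s_n|$ are independent, and $\Psi$ is monotone and bounded. The Dvoretzky–Kiefer–Wolfowitz inequality for the $|s_n|$ controls all shifts of the argument of $\Psi$ at once. It gives $P_{ij}=\frac14\pi(ij\vartheta)+O(N^{-1/2})$ in probability. Hence

$$F_{ij}=(\tfrac14+o(1))\,\pi(ij\vartheta)+o(\pi(0)).$$

Both $\bar\ell$ and $a(\ell)$ are $O_\prec(N^{-1/2})$. So $\overline{T(s)}=\bar\ell-2\sum_{i,j}iF_{ij}=o(1)$, and

$$a(T(s))=a(\ell)-2\sum_{i,j}(ij+o(1))F_{ij}=\pi(-\vartheta)-\pi(\vartheta)+o\big(\pi(-|\vartheta|)\big).$$

The variable $Z$ has a symmetric log-concave density, so $\Psi$ is log-concave. For $b\ge0$ this gives

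$$\frac{\Psi(b+|\vartheta|)}{\Psi(b)}\le\frac{\Psi(|\vartheta|)}{\Psi(0)}=\Pr(|Z|>|\vartheta|)\le1-c_A,$$

where $c_A>0$ because $|\vartheta|\ge\sqrt\beta/A$ and $\beta\ge1$. Thus $\pi(|\vartheta|)\le(1-c_A)\pi(0)$, while $\pi(-|\vartheta|)\ge\pi(0)$. It follows that $|a(T(s))|\ge(c_A-o(1))\pi(0)$. Since $A$ is arbitrary, the lemma follows. ∎

For SEM$_M$, the entries of $s^1$ have variance $v=1/M+(1-1/M)h^2/3$. Therefore

$$\frac{\beta}{2\sigma^2M^2v}=\frac{N_M^*}{N}\ln D,\qquad\text{where }N_1^*=N^*.\tag{6}$$

*Proof of Theorems 1(a), 2(a), 3(a) and of recovery in Theorem 3(b).* We verify the hypothesis of Lemma 5 for $s=s^1$.

- For EM with $h=1$, we have $\pi(0)\ge\Pr(|s_1|\le\beta^{-1/2})\,\Psi(\sqrt\beta)\ge c\beta^{-1/2}$, and $\beta^{3/2}\le D^{1-3\gamma/2}$.
- For even $M$, we have $\Pr(s_1=0)\ge c$. So $\pi(0)\ge c/2$, while $\beta/D\le D^{-\gamma}$.
- For odd $M$ and $N\ge(1+\varepsilon)N_M^*$, we have $\beta=O(\ln D)$ and $\Pr(|s_1|=1/M)\ge c$. By (6),
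$$\pi(0)\ge c\Pr\big(G>\sqrt\beta/(M\sigma\sqrt v)\big)\ge D^{-1/(1+\varepsilon)-o(1)}.$$

Sampling $s^2$ from $T(s^1)$ changes the average entry and $a$ by $O_\prec(N^{-1/2})$. So with probability $1-o(1)$ we have $\overline{s^2}=o(1)$ and $|a(s^2)|\ge D^{\kappa/2}\beta/D$. Up to sign, $s^2$ is then aligned and $Da(s^2)\ge\ln D$.

Lemma 3(b) gives $\|T(s^2)-y\|=o(1)$. Given the data and $s^2$, we have $\mathrm E\|s^3-y\|^2\le2\|T(s^2)-y\|$. Hence $\|s^3-y\|\le c_0$ with probability $1-o(1)$, and Lemma 3(c) gives recovery by round 4. ∎

#### Below the threshold

*Proof of Theorem 2(b) and of the rest of Theorem 3(b).* Let $M$ be odd and $N\le(1-\varepsilon)N_M^*$, so that $\beta\ge\ln D$. The vector $\ell=\operatorname{sgn}s^1$ consists of uniform signs independent of $(X,y)$. Fix all later randomness in advance by writing

$$s_n^{t+1}=\frac1M\sum_{j=1}^M\operatorname{sgn}\big(L_n(s^t)+\lambda^t_{nj}\big)$$

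with independent standard logistic variables. Let $W$ be the set of indices $n$ satisfying one of the following:

(i) $\ell_n(L_n(s^1)+\lambda^1_{nj})\le0$ for some $j$;

(ii) $\ell_n(L_n(\ell)+\lambda^t_{nj})\le1$ for some $j$ and some $2\le t\le t^*$.

We show that $W$ is small, and then that only its members can move.

Take $Q$ logistic variables independent of $G$, and numbers $b,V$ with $\kappa=(b-\ln Q)/V\in[0,1]$. Using $\Pr(\lambda\le-z)\le\exp(-z)$ and $\min(1,z)\le z^\kappa$, we get

$$\Pr\Big(\min_{i\le Q}(b+\sqrt VG+\lambda_i)\le0\Big)\le\mathrm E\big(Q\exp(-b-\sqrt VG)\big)^\kappa=\exp\Big(-\frac{(b-\ln Q)^2}{2V}\Big).\tag{7}$$

With probability $1-o(1)$, both $|\vartheta(s^1)|$ and $|\vartheta(\ell)|$ are at most $\beta^{3/4}$. Intersect (i) and (ii) with this event. By Lemma 4, up to an additive $O(D^{-10})$, their probabilities are bounded by (7) with the following values.

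- For (i), take $b=(1-o(1))\beta/M$, $V=\sigma^2\beta v$ and $Q=M$. Here $\kappa\le1$ because $v\ge1/M$. By (6), the bound is $\exp(-(1-o(1))(N_M^*/N)\ln D)$.
- For (ii), take $b=(1-o(1))\beta$, $V=\sigma^2\beta$ and $Q=M\lfloor t^*\rfloor$. Again $\kappa\in[0,1]$, and the bound is $\exp\big(-\frac{\beta}{2\sigma^2}(\sqrt{N/N^*}+\varepsilon/4-o(1))^2\big)$.

We have $N_M^*/N\ge1+\varepsilon N_M^*/N$ and $\frac{\beta}{2\sigma^2}\cdot\frac N{N^*}=\ln D$. So both bounds are at most $D^{-1}\exp(-c\beta)$. By Markov's inequality, with probability $1-o(1)$,

$$|W|\le D^{-c}N/D=o(D),\qquad\text{and}\qquad W=\emptyset\ \text{ if }\beta\ge\ln^2D .$$

Consider the box of all $s\in[-1,1]^N$ that agree with $\ell$ outside $W$. By Lemma 1(a), $\|B_\pm(s)-B_\pm(\ell)\|=O(D/N)$ on this box. So (2) holds uniformly on it. We claim that on the box

$$|L_n(s)-L_n(\ell)|<1\qquad\text{for all }n\notin W.\tag{8}$$

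This is trivial if $W$ is empty. Otherwise $\beta<\ln^2D$, so $\omega\prec D^{-1/2}$. For $m\ne n$ we then have $u_n^TB_\pm^{-1}u_m=u_n^Tu_m+O_\prec(D\omega)\prec\sqrt D$. By (1), $\partial L_n/\partial s_m\prec D/N$ throughout the box. The difference in (8) is therefore $O_\prec(|W|D/N)=O_\prec(D^{-c})$, which proves the claim.

Indices outside $W$ fail (i), so $s^2$ lies in the box. They also fail (ii). By (8), if $s^t$ lies in the box and $2\le t\le t^*$, then so does $s^{t+1}$. ∎

*Proof of Corollary 4.* (a) The first responsibilities are $T(\xi)$. So EM follows the run of Theorem 1(b), shifted by one round. By (3), the first SEM partition can be coupled to a uniform partition independent of the data, with failure probability $O(ND^2h)=o(1)$. Hence Theorem 2(b) applies.

After one round, both algorithms satisfy (2). For EM this follows from Lemma 1(d) applied to $B_0$ and from (3). This proves the first claim.

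SEM continues to satisfy (2) up to round $t^*$, since it stays in the box above. After constantly many rounds, EM has $\|B_\pm-S_{\pm1}\|=o(1)$, up to exchanging the components. This gives the covariance gap.

For both algorithms, the log-likelihood of $x_n$ is $\max_\pm f_n(B_\pm)+O(1)$ plus a common constant. By Lemma 1, the maximum is $-D/2+o(D)$ for SEM and $-D/2-\frac D4\ln(1-\rho^2)+o(D)$ for EM. Summing over $n$ gives the likelihood gap.

(b) The means are bounded by Lemma 1(b). So the formula for $\Delta$ in Lemma 2 gives

$$\frac1D\langle\Gamma,\Sigma_+-\Sigma_-\rangle=\frac{2\rho\,a(s)}{1-\bar s^2}+O(1/D).$$

For EM, Lemma 5 gives $|a(s^2)|\ge c\sqrt N/(D\ln D)$. For SEM, $s^2=s^1$ and $a(s^1)\prec N^{-1/2}$. The left side is a signed average of diagonal entries of $\Sigma_+-\Sigma_-$, so some covariance entry differs as claimed. ∎

## 3 Other Data Sets

Up to the constant in the threshold, the trap does not depend on our example. It suffices that all points have comparable Mahalanobis lengths and small inner products on average. No distributional assumption is needed.

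**Proposition 5.** For every $C_0$ there is $c>0$ with the following property. Let $X$ be a data set with nonsingular covariance and $D\ln^4D\le N\le cD^2/\ln D$. Suppose that $P_{nm}=u_n^TB_0^{-1}u_m$ satisfies, for all $n$,

$$D/C_0\le P_{nn}\le C_0D,\qquad\frac1N\sum_{m\ne n}P_{nm}^4\le C_0D^2 .$$

Then, with probability $1-o(1)$ as $D\to\infty$, two-component SEM started from a uniformly random partition changes no label in $\exp(cD^2/N)$ rounds.

*Proof.* Replacing $u_n$ by $B_0^{-1/2}u_n$ does not change $L$, so assume $B_0=I$. For the random partition $s$ we have

$$B_\pm=I\pm\frac{A}{1\pm\bar s},\qquad A=\frac1N\sum_ns_nu_nu_n^T-\bar sI .$$

A Rademacher sum of symmetric $d\times d$ matrices $A_n$ has norm at least $z$ with probability at most $2d\exp(-z^2/(2\|\sum A_n^2\|))$ [14]. For $A_n=u_nu_n^T/N$ we have $\|\sum A_n^2\|\le C_0D/N$. So with probability $1-o(1)$,

$$\kappa:=\|A\|+|\bar s|=O\big(\sqrt{D\ln D/N}\big).$$

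The function $z\mapsto L_n(zs)$ is odd, and it is analytic and $O(D)$ on the complex disc $|z|\le1/(4\kappa)$. By Cauchy's estimates, $L_n(s)$ differs from its linearization at $0$ by $O(D\kappa^3)=o(\beta)$, where again $\beta=D^2/N$.

By (1), the coefficient of $s_n$ in this linearization is at least $c_1\beta$. The other coefficients have sum of squares $O(\beta)$. Hoeffding's inequality gives $s_nL_n(s)\ge c_1\beta/3$ for all $n$, except with probability $2N\exp(-c_2\beta)+o(1)$. Here $c_1,c_2>0$ depend only on $C_0$.

On this event, each round leaves the partition $s$ with probability at most $N\exp(-c_1\beta/3)$. Since $\beta\ge(\ln D)/c$ and $N\le D^2$, a union bound proves the claim for small enough $c$. ∎
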